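\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\hx}{\hat x}

\title{Slow leaders and survival of the fittest can drive mean-field
kinetic based optimization away from the global minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Albi, Ferrarese and Totzeck introduced genetic kinetic based optimization and analysed it for randomly chosen leaders whose drift $\nu_L$ equals the drift $\nu_F$ of the followers. We ask how small $\nu_L$ may be under their weighted strategy, in which the fittest agents lead. We consider the mean-field model with anisotropic noise $\sigma_F$, and bounded objectives with a nondegenerate, well-separated minimizer in the initial support. Let first the inverse temperature $\alpha$ and then time tend to infinity. For fixed $\nu_F$ and follower mass $\rho_0$, the drift above which convergence is guaranteed has exact order $\min\{\sigma_F,1\}$, and it tends to $\rho_0\nu_F/(1+\nu_F)$ as $\sigma_F\to\infty$. With random leaders every $\nu_L>0$ suffices. For small noise and $\nu_L\le c\sigma_F$ the failure persists at every large finite $\alpha$. On an explicit one-dimensional objective, a swarm spread uniformly over a large interval centred at the minimizer locates the minimizer, and then reaches consensus at a distance from it that is exponentially large in $\alpha$.
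\end{abstract}

\noindent\textbf{Key words.} Global optimization; Consensus-based optimization; Mean-field equations; Leader-follower dynamics; Rank-based selection.

\section{Introduction}\label{sec:intro}
Consensus-based optimization (CBO) \cite{PTTM,CCTT,CJLZ} and kinetic based optimization (KBO) \cite{BBP} minimize a non-convex function $\cE$ with a swarm of agents. Each agent drifts toward an average $\hx$ of the swarm, weighted by $e^{-\alpha\cE}$, and is perturbed by a noise proportional to its distance from $\hx$. For large $\alpha$ the point $\hx$ is close to the global minimizer, and the mean-field swarm follows it there \cite{FKR}. Guarantees on infinite time horizons are available for several modified dynamics \cite{HKS,BDP,FHKM}.

Albi, Ferrarese and Totzeck \cite{AFT} connected these methods with genetic algorithms (GA). Their genetic kinetic based optimization (GKBO) has two species. A follower at $x$ who meets a leader at $x_*$, and a leader at $x$, move respectively to
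\begin{equation}\label{eq:binary}
x'=x+\nu_F(x_*-x)+\sigma_FD(x)\xi,\qquad x'=x+\nu_L(\hx-x),
\end{equation}
where $\xi$ is Gaussian and $D(x)=\operatorname{diag}(\hx-x)$ in the anisotropic case. Labels change either at random or by the \emph{weighted strategy}, which promotes the agents with the lowest objective values. Formally, CBO is recovered as $\nu_L\to\infty$, while the weighted strategy with $\nu_L\to0$ leads to a GA. The convergence analysis in \cite{AFT} treats random labels and $\nu_L=\nu_F$, with weak noise and well-prepared data.

We are not aware of later results on how far convergence extends toward the genetic end of this family. The weighted strategy is used in \cite{FT}, where a mean-field model is derived and tested numerically. The convergence theorem for kinetic GA in \cite{BP} concerns Boltzmann selection, and \cite{Bo} lists the analysis of rank-based selection in such models as open.

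The aim of this work is to show that there is an obstruction and to locate it. Fix $\nu_F$ and the mass $\rho_0$ of the followers. For the mean-field model, under Assumption (A) below, we prove the following.
\begin{itemize}
\item Let first $\alpha\to\infty$ and then $t\to\infty$. The critical drift $\nu_L^*$, above which the weighted strategy always converges, satisfies
\begin{equation}\label{eq:main}
c\min\{\sigma_F,1\}\le\nu_L^*\le\rho_0\min\Big\{\sigma_F\sqrt{\frac{\nu_F}2},\ \frac{\nu_F}{1+\nu_F}\Big\},
\qquad\lim_{\sigma_F\to\infty}\nu_L^*=\frac{\rho_0\nu_F}{1+\nu_F},
\end{equation}
with $c=c(\nu_F,\rho_0)>0$. Random labels converge for every $\nu_L>0$, so the obstruction is caused by selection.
\item For small $\sigma_F$ and $\nu_L\le c\sigma_F$, the failure also occurs when $t\to\infty$ first. For one fixed objective and one fixed initial law, the swarm reaches consensus for every large $\alpha$, at a distance from the minimizer that is exponentially large in $\alpha$.
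\end{itemize}

Two classical ideas lie behind the example. A GA can be misled by a deceptive landscape \cite{Go}, and the response to truncation selection is proportional to the spread of the population \cite{MS}. What is specific to GKBO is that knowing the minimizer sustains the deception. A few leaders hold $\hx$ at the minimizer. The other agents gather around the leaders' mean, at some distance $m$ from it, and receive a noise of size $\sigma_Fm$. Selection turns this noise into an outward speed of order $\sigma_Fm$, while the leaders pull back only at speed of order $\nu_Lm$. The swarm therefore escapes exponentially fast, until it is so far away that it displaces $\hx$ despite its tiny weight. Most of the work consists in proving that it never comes back.

In Section~\ref{sec:model} we describe the model and the labelling strategies. In Section~\ref{sec:upper} we prove the upper bound in \eqref{eq:main} by moment estimates. In Section~\ref{sec:escape} we construct the example and prove the lower bounds. Section~\ref{sec:wrong} treats the long-time limit at finite $\alpha$, and Section~\ref{sec:conclusion} concludes.

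\section{The mean-field GKBO model}\label{sec:model}
\subsection{Dynamics of leaders and followers}
Followers carry the label $\lambda=0$ and leaders the label $\lambda=1$. As in the analysis of \cite{AFT}, their masses $\rho_0,\rho_1>0$ are at equilibrium, with $\rho_0+\rho_1=1$. We abbreviate
\[
\nu=\nu_F,\qquad\sigma=\sigma_F,\qquad a=\nu_L/\rho_1,
\]
all of which are positive. The mean-field system derived in \cite{AFT} from \eqref{eq:binary} is the forward equation of the process
\begin{equation}\label{eq:sde}
dX=(1-\lambda)\big[\nu(M-X)\,dt+\sigma\operatorname{diag}(\hx-X)\,dB\big]+\lambda a(\hx-X)\,dt,
\end{equation}
where $B$ is a Brownian motion in $\R^d$ and
\[
M(t)=\frac{\E[\lambda_tX_t]}{\rho_1},\qquad
\hx(t)=\frac{\E[X_te^{-\alpha\cE(X_t)}]}{\E[e^{-\alpha\cE(X_t)}]}.
\]
By a solution we mean a weak solution of \eqref{eq:sde} with locally bounded second moment. We write $g(t)$ for the law of $X_t$. Our results hold for every solution, so uniqueness is not needed.

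\medskip\noindent\textbf{Assumption (A).} The function $\cE$ is bounded and continuous, with Lebesgue-null level sets. Its unique global minimizer is placed at $0$. Near $0$ it is $C^2$ with positive definite Hessian, and $\inf_{|x|\ge r}\cE>\cE(0)$ for all $r>0$. The law $g(0)$ has a bounded density whose support is compact and contains $0$. The label $\lambda_0$ is independent of $X_0$, with $\E\lambda_0=\rho_1$.

\subsection{Selection of the leaders}
Labels switch with rates $\pi_{F\to L}$ and $\pi_{L\to F}$, which may depend on position, time and law. We call a strategy \emph{admissible} if the rates lie in $[0,1]$ and $\E\lambda_t\equiv\rho_1$. The \emph{random} strategy has constant rates in $(0,1]$ with $\rho_0\pi_{F\to L}=\rho_1\pi_{L\to F}$. For the \emph{weighted} strategy of \cite{AFT}, put
\[
\omega(x,t)=\PP\big(\cE(X_t)<\cE(x)\big),\qquad G_t=\{x:\omega(x,t)<\rho_1\}.
\]
Followers in $G_t$ are promoted and leaders outside $G_t$ are demoted, both at rate one. Equivalently, the label is reset to $\mathbf 1_{G_t}(X_t)$ whenever a Poisson clock of rate one rings.

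\begin{lemma}\label{lem:exist}
Assume (A) and use the weighted strategy. A solution exists for every $\alpha$. Every solution satisfies $\PP(X_t\in G_t)=\E\lambda_t=\rho_1$ and
\begin{equation}\label{eq:density}
\|g(t)\|_\infty\le2e^{(1+d(a+\nu+\sigma^2))t}\|g(0)\|_\infty.
\end{equation}
If $\hx\to0$ locally uniformly along a sequence of solutions, then a subsequence converges in law, with its moments, to a solution of the system in which $\hx$ is replaced by $0$.
\end{lemma}

\begin{proof}
Fix $B$, the $k$ ring times in $[0,t]$ and one of the $2^{k+1}$ label sequences. Then $X_t$ is an affine function of $X_0$, and the mean over $B$ of its inverse Jacobian is at most $e^{d(a+\nu+\sigma^2)t}$. Summing over the label sequences and using $\E2^k=e^t$ gives \eqref{eq:density}, whatever $M$, $\hx$ and $G_t$ are. Hence $\cE(X_t)$ has no atoms and $\omega(X_t,t)$ is uniform on $[0,1]$. Thus $\PP(X_t\in G_t)=\rho_1$ and $(\E\lambda)'=\rho_1-\E\lambda$.

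For existence, compute $M$, $\hx$ and $\omega$ from the law at time $(t-1/n)_+$. These delayed systems are solved step by step and obey \eqref{eq:density}. Since $|\hx|\le e^{\alpha\operatorname{osc}\cE}\E|X|$, their moments are bounded uniformly in $n$ on bounded time intervals. The paths, ring times and label sequences are therefore tight, and by Skorokhod's representation we may let a subsequence converge almost surely. The coefficients of \eqref{eq:sde} converge, so the limit solves \eqref{eq:sde}.

The limit law of $\cE(X_t)$ has no atoms, so the ranks $\omega$ converge too. Since $\PP(\omega(X_t,t)=\rho_1)=0$ for every $t$, almost surely the clock never rings at rank exactly $\rho_1$. The reset rule therefore passes to the limit. The last assertion follows in the same way, because a bound on $\hx$ gives moment bounds independent of $\alpha$.
\end{proof}

\section{Moment estimates and convergence for fast leaders}\label{sec:upper}
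\subsection{The estimate of the minimizer}
Leaders that start near the minimizer hold $\hx$ in place. We prove this with a quantitative Laplace principle in the spirit of \cite{FKR}.

\begin{lemma}\label{lem:anchor}
Assume (A) and let $0<r\le1$.
\begin{enumerate}
\item[(i)] For every $T$ and all large $\alpha$, every admissible strategy has $|\hx|\le r$ on $[0,T]$.
\item[(ii)] For the weighted strategy there is $c_r>0$, independent of $\alpha$, such that the following holds for all large $\alpha$. If $T\le c_r\alpha$ and $\PP(|X_t|\le1)<\rho_1$ on $[0,T]$, then $|\hx|\le r$ on $[0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $\cE(0)=0$ and put $A_h=\{\cE\le h\}$. Fix $h$ so small that $A_{4h}$ lies in a ball of radius less than $r$ around $0$ on which $\cE$ is convex and $C^2$. Leaders follow the curves
\[
y(t)=e^{-at}y(0)+a\int_0^te^{-a(t-s)}\hx(s)\,ds.
\]
Let $H(t)$ be the maximum of $\cE(y(t))$ over $y(0)\in A_h$. We work on the initial part of $[0,T]$ on which $H\le2h$ and $\hx\in A_{4h}$. There $\E|X_t|\le Ke^{Kt}$, where $K$ denotes constants independent of $\alpha$.

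On this interval $\PP(\cE(X_t)\le H(t))\ge\mu$ for some $\mu>0$. In case (i) we take $\mu=e^{-T}\rho_1\PP(X_0\in A_h)$. In case (ii) we take $\mu=\rho_1\PP(X_0\in A_h)$, because $A_{4h}\subset G_t$ and so these leaders are not demoted.

The probability measure $\eta\propto e^{-\alpha\cE}g(t)$ thus satisfies $\eta(\cE\ge H+u)\le e^{-\alpha u}/\mu$, so $\int\cE\,d\eta\le H+1/(\alpha\mu)$. Conditioning on $A_{3h}$ lowers this mean. By convexity, the barycentre $\bar x$ of the conditioned measure has $\cE(\bar x)\le H+1/(\alpha\mu)$. Moreover $|\hx-\bar x|\le Ke^{Kt-\alpha h}$. Hence $\cE(\hx)\le H+K/\alpha$ as long as $t/\alpha$ is small, including at $t=0$. Jensen's inequality gives
\[
H(t)\le e^{-at}h+a\int_0^te^{-a(t-s)}\big(H(s)+K/\alpha\big)\,ds,
\]
and Gr\"onwall's lemma gives $H(t)\le h+Kat/\alpha$. So neither constraint is reached while $t/\alpha$ is small.
\end{proof}

\subsection{Convergence to the global minimum}
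\begin{proposition}\label{prop:upper}
Assume (A). Suppose that the strategy is random, or that it is admissible and
\begin{equation}\label{eq:fast}
\nu_L>\rho_0\min\Big\{\sigma\sqrt{\frac\nu2},\ \frac\nu{1+\nu}\Big\}.
\end{equation}
Then there are $K,\gamma>0$ such that $\limsup_{\alpha\to\infty}\E|X_t|\le Ke^{-\gamma t}$ for all $t\ge0$.
\end{proposition}

\begin{proof}
Fix a time horizon and $0<r\le1$. For large $\alpha$ we have $|\hx|\le r$ on this horizon. We work in one coordinate, with $z=(r^2+x^2)^{1/2}$ and an exponent $k\ge1$. Put $b=\nu-k(k-1)\sigma^2/2$. By Young's inequality $k|M|z^{k-1}\le|M|^k+(k-1)z^k$. Hence, up to errors $O(rz^{k-1})$, the It\^o drift of $z^k$ is at most $-bz^k+\nu|M|^k$ for followers and $-kaz^k$ for leaders.

Let $u_j=\E[z^k;\lambda=j]$, so that $|M|^k\le u_1/\rho_1$. Then
\begin{equation}\label{eq:u}
u_0'\le-bu_0+\frac{\nu\rho_0}{\rho_1}u_1-J+O(r),\qquad u_1'\le-kau_1+J+O(r),
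\end{equation}
where $J=\E[z^k((1-\lambda)\pi_{F\to L}-\lambda\pi_{L\to F})]\le u_0$. The errors are uniform in $\alpha$. For $\theta\ge0$ it follows that
\[
\big(u_0+(1+\theta)u_1\big)'\le-(b-\theta)u_0-\frac{(1+\theta)k\nu_L-\nu\rho_0}{\rho_1}u_1+O(r).
\]
Both coefficients are negative for a suitable $\theta$ as soon as $b>0$ and $(1+b)k\nu_L>\nu\rho_0$. If the minimum in \eqref{eq:fast} is its second entry, we take $k=1$. Otherwise $\sigma^2<2\nu$, and we take $k=\sqrt{2\nu}/\sigma$, for which $b=k\sigma^2/2$.

For the random strategy take $k=1$ and $v_j=u_j/\rho_j$. Then \eqref{eq:u} reads
\[
v_0'\le(\nu+\pi_{F\to L})(v_1-v_0)+O(r),\qquad v_1'\le-av_1+\pi_{L\to F}(v_0-v_1)+O(r).
\]
This system is cooperative, with negative trace and determinant $a(\nu+\pi_{F\to L})>0$. In both cases we conclude by comparison, letting $\alpha\to\infty$ and then $r\to0$.
\end{proof}

\section{Escape from the global minimum}\label{sec:escape}
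From now on $d=1$, the strategy is the weighted one, and
\begin{equation}\label{eq:E}
\cE(x)=4-\arctan(x^3)-3(1-x^2)_+^3.
\end{equation}
This function is positive, bounded and $C^2$ with bounded derivatives, as required in \cite{AFT}. We call $W=[-1,1]$ the well. On $W$ we have $\cE\ge1+2x^2$, with equality at $0$. On $\R\setminus W$ the function is strictly decreasing, with infimum $\cE_\infty=4-\pi/2>1$. Its level sets are finite, so it satisfies (A).

The letters $c,C$ denote positive constants that depend only on $\nu$ and $\rho_1$. We set $\kappa=\min\{\rho_0,\rho_1\}$ and
\[
m=\E X,\qquad S=\E|X-m|,\qquad L=|\hx-m|,\qquad p=\PP(X\in W).
\]
With $U=\E[X;X\in G]/\rho_1$, equation \eqref{eq:sde} gives
\begin{equation}\label{eq:means}
m'=\nu(M-m)+\nu_L(\hx-M),\qquad M'=a(\hx-M)+U-M.
\end{equation}
We shall follow the average $\Phi=(m+\nu M)/(1+\nu)$. Note that $|\Phi-m|\le|M-m|\le S/\rho_1$.

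\subsection{Response to selection}
The next two lemmas show that selection converts spread into motion, and that the noise converts distance from $\hx$ into spread. Neither uses the formula for $\hx$, so both also hold when $\hx$ is replaced by $0$.

\begin{lemma}\label{lem:selection}
Whenever $p\le\kappa/2$, there is $q=q(t)$ with $|q-m|\le CS$ such that, outside $W$, the points above $q$ belong to $G$ and the points below $q$ do not. Moreover
\begin{equation}\label{eq:Phi}
\Phi'\ge cS-Ca(S+L)-Cp(|m|+S+1).
\end{equation}
\end{lemma}

\begin{proof}
The set $G$ is a sublevel set of $\cE$, and $\cE$ decreases outside $W$. This gives $q$. Both $\PP(X\ge q)$ and $\PP(X\le q)$ are at least $\kappa/2$, so $|q-m|\le2S/\kappa$.

The variable $u=\rho_1+\kappa(\mathbf 1_{X>m}-\PP(X>m))$ lies in $[0,1]$, has mean $\rho_1$, and satisfies $\E[u(X-m)]=\kappa S/2$. Outside $W$ we have $(\mathbf 1_G-u)(X-q)\ge0$. Therefore
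\[
\rho_1(U-m)=\frac{\kappa S}2+\E[(\mathbf 1_G-u)(X-q)]\ge\frac{\kappa S}2-p(|q|+1).
\]
Finally, \eqref{eq:means} gives $(1+\nu)\Phi'=\nu(U-m)+(\nu_L+\nu a)(\hx-M)$.
\end{proof}

\begin{lemma}\label{lem:noise}
For $t\ge1$,
\begin{equation}\label{eq:noise}
\sigma\int_{t-1}^tL\le C\Big(S(t)+\sigma\int_{t-1}^tS\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $s=t-1$. Condition on the event, of probability $\rho_0/e$, that $\lambda_s=0$ and the clock does not ring in $[s,t]$. Write $\tilde\PP$ and $\tilde\E$ for the conditional law and mean. The martingale $N_r=\sigma\int_s^re^{\nu(u-s)}(\hx-X)\,dB_u$ satisfies $N_t=e^\nu(X_t-\tilde\E[X_t\mid X_s])$. Hence $\tilde\E|N_t|\le CS(t)$.

Stopping when $|N|$ reaches a level $y$ gives the weak-type inequality of Burkholder \cite{Bu},
\[
\tilde\PP(\langle N\rangle_t>y^2)\le2\,\tilde\E|N_t|/y.
\]
Indeed, the level is reached with probability at most $\tilde\E|N_t|/y$, and the stopped bracket has mean at most $y\,\tilde\E|N_t|$. Together with Markov's inequality, this shows that with positive probability both $\langle N\rangle_t^{1/2}\le CS(t)$ and $\int_s^t|X-m|\le C\int_s^tS$. We conclude because $\langle N\rangle_t^{1/2}\ge\sigma\int_s^tL-\sigma\int_s^t|X-m|$.
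\end{proof}

\subsection{The critical drift of the leaders}
\begin{proposition}\label{prop:escape}
There is $c_1=c_1(\nu,\rho_1)>0$ with the following property. Suppose that
\begin{enumerate}
\item[(a)] $\nu_L\le c_1\min\{\sigma,1\}$, or
\item[(b)] $\nu_L<\rho_0\nu/(1+\nu)$ and $\sigma$ is large in terms of $\nu,\rho_1,\nu_L$.
\end{enumerate}
Then there are $c_0,\gamma>0$ such that, for all large $R$, the weighted strategy for \eqref{eq:E} with $X_0$ uniform on $[0,R]$ satisfies
\[
\liminf_{\alpha\to\infty}m(t)\ge c_0Re^{\gamma t}\qquad\text{for all }t\ge0.
\]
\end{proposition}

\begin{proof}
By Lemmas \ref{lem:exist} and \ref{lem:anchor}, it suffices to prove
\begin{equation}\label{eq:growth0}
m(t)\ge\underline m(t):=c_0Re^{\gamma t}
\end{equation}
for every solution of the system with $\hx\equiv0$. We take $c_1\le\rho_0\nu/(1+\nu)$, so that $a\le C$ in both cases. The dynamics keeps $X$ positive as long as $M\ge0$, hence $X>0$ and $M>0$ at all times. Thus $L=m$, $S\le2m$, $\rho_1M\le m$ and $|m'|\le Cm$.

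Let $\delta\le\kappa/2$ be chosen below. We work up to the first time at which $p=\delta$ or $m=1$. There $1<q\le Cm$ and $\rho_1U\ge\E[X;X>q]\ge\kappa m/2$. Hence $(M/m)'\ge c-CM/m$. Since $M(0)=m(0)$, the quantities $m$, $M$ and $\Phi$ are comparable.

\emph{Growth in case (a).} By \eqref{eq:Phi} we have $(\log\Phi)'\ge cS/m-C(a+\delta)$. On unit time intervals $m$ changes by a bounded factor. Dividing \eqref{eq:noise} by $m(t)$ and integrating therefore gives
\[
\int_0^t\frac Sm\ge c\min\{\sigma,1\}(t-1).
\]
So \eqref{eq:growth0} holds if $a$ and $\delta$ are at most a small multiple of $\min\{\sigma,1\}$.

\emph{Growth in case (b).} With $\beta=\E[X;X\notin G]$, the system \eqref{eq:means} becomes
\[
\begin{pmatrix}m\\M\end{pmatrix}'=
\begin{pmatrix}-\nu&\nu-\nu_L\\1/\rho_1&-1-a\end{pmatrix}
\begin{pmatrix}m\\M\end{pmatrix}-\begin{pmatrix}0\\\beta/\rho_1\end{pmatrix}.
\]
The off-diagonal entries are positive and the determinant is $((1+\nu)\nu_L-\rho_0\nu)/\rho_1<0$. So there is an eigenvalue $\gamma_0>0$ with a positive left eigenvector. The corresponding combination $\Psi$ of $m$ and $M$ satisfies $(\log\Psi)'\ge\gamma_0-C'\beta/m$, where $\gamma_0$ and $C'$ depend only on $\nu,\rho_1,\nu_L$.

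Let $n=\PP(\lambda=0,\,X>\delta m)$. We claim that $\beta\le Cm(\delta+n)$. This is clear if $q\le\delta m$. Otherwise $G$ does not meet $(1,\delta m]$, so $\PP(X\notin G,\,X\le\delta m)\ge\rho_0-n-p$. The remaining agents outside $G$ have mass at most $n+p$ and lie below $q\le Cm$. This proves the claim.

By It\^o's formula,
\[
\frac d{dt}\E\log(\delta+X/m)\le\frac C\delta-\frac{\sigma^2}8n.
\]
The expectation stays in $[\log\delta,\log2]$, hence $\int_0^tn\le C(1+t)/(\delta\sigma^2)$. Choosing $\delta$ small and then $\sigma$ large gives \eqref{eq:growth0} with $\gamma=\gamma_0/2$.

\emph{The well stays almost empty.} We may assume $c_0\le1$. Let $K$ denote constants independent of $R$. Fix $\theta\in(0,1/2]$ with $\theta a\le\rho_0$, and put
\[
\varphi(x)=\min\{1,x^{-\theta}\},\qquad Q=\E[\lambda\varphi(X)],\qquad F=\E[(1-\lambda)(1+X)^{-\theta}].
\]
Then $p\le Q+2F$, and $Q(0),F(0)\le2R^{-\theta}$.

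For a follower, the drift of $(1+x)^{-\theta}$ is at most $(K-c\theta\underline m/(1+x))(1+x)^{-\theta}$. We separate the regions $1+x\le\underline m^{1/2}$ and $1+x>\underline m^{1/2}$, and bound the inflow of demoted leaders by $1$. For large $R$ this gives
\[
F'\le-\underline m^{1/4}\big(F-3\underline m^{-\theta/2}\big),
\]
and by comparison $F\le4\underline m^{-\theta/2}$.

For the leaders,
\[
Q'=\theta a\,\E[\lambda\varphi;X>1]-\E[\varphi;X\notin G]+\E[(1-\lambda)\varphi].
\]
Since $\E[\varphi;X\notin G]\ge\rho_0\varphi(q)$, we have
\[
\E[\varphi;X>1]\le\E[\varphi;X\notin G]+\rho_1\varphi(q)\le\E[\varphi;X\notin G]/\rho_0.
\]
Thus $Q'\le2F$, and so $p\le KR^{-\theta/2}$. For large $R$ neither $p=\delta$ nor $m=1$ is ever reached, and \eqref{eq:growth0} holds for all $t$.
\end{proof}

Let $\nu_L^*$ be the supremum of those $\nu_L$ for which
\[
\lim_{t\to\infty}\limsup_{\alpha\to\infty}\E|X_t|=0
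\]
fails for some solutions of the weighted strategy, in some dimension and for some data satisfying (A).

\begin{corollary}\label{cor:critical}
The critical drift $\nu_L^*$ satisfies \eqref{eq:main}.
\end{corollary}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. Case (a) of Proposition~\ref{prop:escape} gives the lower bound, and case (b) gives the limit.
\end{proof}

\begin{remark}
For this notion of convergence, the hypothesis $\nu_L=\nu_F$ of \cite{AFT} can thus be relaxed to $\nu_L>\rho_0\nu_F/(1+\nu_F)$ for all admissible strategies and all noise levels. No smaller constant has this property. The values $\nu_F=1$, $\nu_L=10$ used in the tests of \cite{AFT} lie on the convergent side.
\end{remark}

\section{Consensus far from the global minimum}\label{sec:wrong}
In Proposition~\ref{prop:escape} the swarm escapes, but the estimate $\hx$ is still correct. We now fix $\alpha$ and show that the estimate is eventually lost as well.

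\begin{proposition}\label{prop:wrong}
There are $\sigma_0,c_2>0$, depending only on $\nu$ and $\rho_1$, with the following property. Let $\sigma\le\sigma_0$ and $\nu_L\le c_2\sigma$. Let $R$ be large in terms of these parameters, and let $X_0$ be uniform on $[-R,R]$. Then there is $c_3>0$ such that, for all large $\alpha$, every solution of the weighted strategy for \eqref{eq:E} reaches consensus at a point $\tilde x\ge e^{c_3\alpha}$:
\[
\E|X_t-\tilde x|^2\to0\quad\text{and}\quad\hx(t)\to\tilde x\qquad\text{as }t\to\infty.
\]
In particular $\cE(\tilde x)-\min\cE>3-\pi/2$. On the other hand, for each $r\in(0,1]$ and all large $\alpha$, we have $|\hx|\le r$ on $[0,c_r\alpha]$.
\end{proposition}

\begin{proof}
We choose in turn $\varepsilon$ small, $T$ large and $\sigma_0$ small, all depending only on $\nu$ and $\rho_1$. We set $c_2=\varepsilon\rho_1$, so that $a\le\varepsilon\sigma$. Then we take $R$ large, and finally $\alpha$ large. The letter $K$ denotes constants independent of $R$ and $\alpha$.

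Let $Y=X-m$ and $V=\E Y^2$, and write $p=p_0+p_1$ with $p_j=\PP(X\in W,\,\lambda=j)$. By It\^o's formula,
\[
V'\le-2(\nu-\sigma^2)\E[(1-\lambda)Y^2]-2a\E[\lambda Y^2]-2\nu\rho_1(M-m)^2+2a\rho_1|M-m|L+2\sigma^2L^2.
\]
Since $a\le\sigma$ and $a+\sigma^2\le\nu$, this gives
\begin{equation}\label{eq:V}
V'\le-2aV+C\sigma^2L^2.
\end{equation}

We normalize the weight as $w=e^{-\alpha(\cE-\cE_\infty)}$ and put $Z=\E w(X)$. Then $w\le1$ outside $W$, and $1-w(x)\le\alpha/x$ for $x\ge1$. Moreover $(x+1)(w(x)-w(-1))\ge0$ for all $x$. Taking expectations gives
\begin{equation}\label{eq:xlow}
\hx+1\ge e^{-\alpha\operatorname{osc}\cE}(m+1)>0\qquad\text{whenever }m>-1.
\end{equation}

\emph{Step 1: the swarm gathers on the right.} On $[0,T]$ we have $|\hx|\le1$ by Lemma~\ref{lem:anchor}, and $p\le K/R$ by \eqref{eq:density}. Let $h(x)=(|x|-R)_+^2$. The drift of a leader does not increase $h$. For followers, convexity gives $h'(x)(M-x)\le h(M)\le\E h/\rho_1$. Hence $(\E h)'\le C\,\E h+C\sigma^2R^2$, and $\E h\le R^2/T$ on $[0,T]$ for small $\sigma_0$.

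It follows that $|m|\le2R$, that $S,L,|\Phi|\le CR$, and that $V\le6RS+\E h$. Inequality \eqref{eq:Phi} now gives $\Phi'\ge cS-R/T^2$. Therefore $\int_0^TS\le CR$, and $S(t_0)\le CR/T$ for some $t_0\in[1,T]$.

The initial leaders whose clock has not rung are uniform on an interval of length $2Re^{-at}$. Hence $S\ge cR$ on $[0,1]$, and since $\Phi(0)=0$ we get $\Phi(t_0)\ge cR-R/T$. For large $T$ we conclude that
\begin{equation}\label{eq:start}
m_*:=m(t_0)\ge cR,\qquad V(t_0)\le\varepsilon^4m_*^2.
\end{equation}

Let $[t_0,t_1)$ be the maximal interval on which
\begin{equation}\label{eq:boot}
m>m_*/4,\qquad V<\varepsilon^2m^2,\qquad p_1<\varepsilon\sigma,\qquad\hx<6m.
\end{equation}
All these quantities are continuous in time. Steps 2 to 5 take place on $[t_0,t_1)$ and show that $t_1=\infty$. On this interval
\[
p\le\PP(X\le m/2)\le\min\{2S/m,4\varepsilon^2\}\le\kappa/2,
\]
and $M$, $\Phi$ and $q$ are within $C\varepsilon m$ of $m$. Also $\hx>-1$ by \eqref{eq:xlow}, so $L\le5m$ and $|m'|\le Cm$.

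\emph{Step 2: time spent in the well.} Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[2,\infty)$, with $\chi'\le-1/4$ on $W$. Let $\ell(t)$ satisfy $1\le\ell\le m/4$ and $|\ell'|\le C\ell$. On $|x|\le2\ell$ the drift of a follower is at least $\nu m/4$, and that of a leader is at least $-3a\ell$. Hence
\[
\frac d{dt}\E\chi(X/\ell)\le-c\frac m\ell p_0+C\Big(1+\frac{\sigma^2\hx^2}{\ell^2}\Big)\PP(X\le m/2).
\]
First take $\ell=\sigma m$ and integrate the derivative of $\ell\,\E\chi(X/\ell)$. Then take $\ell=\sqrt m$, integrate the derivative of $\ell^{-1}\E\chi(X/\ell)$, and use $\hx^2\le6m(\hx+2)$. For $s\le t$ we obtain
\begin{align}
\int_s^tmp_0&\le C\sigma\Big(m(s)+\int_s^tS\Big),\label{eq:occ1}\\
\int_s^tp_0&\le\frac C{\sqrt R}+C\int_s^t\frac{\hx+2}{\sqrt m}.\label{eq:occ2}
\end{align}
For the leaders, write the drift as $a(\hx+1)-a(x+1)$. This gives $(\E[\lambda\chi(X)])'\le-\frac a4(\hx+1)p_1+C\,\PP(X\le2)$, so
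\begin{equation}\label{eq:occ3}
\int_s^t(\hx+1)p_1\le\frac Ca\Big(1+\int_s^t\frac Sm\Big).
\end{equation}

\emph{Step 3: the swarm cannot move back.} By \eqref{eq:boot} we have $mp_1\le\varepsilon\sigma L+(\hx+1)p_1$. We integrate \eqref{eq:Phi} and insert \eqref{eq:occ1} and \eqref{eq:occ3}:
\[
\Phi(t)\ge\Phi(s)-C\sigma m(s)-\frac Ca+\Big(c-C\sigma-\frac C{aR}\Big)\int_s^tS-C\varepsilon\sigma\int_s^tL.
\]
Next we integrate \eqref{eq:noise}, using $L\le5m$ within distance one of $s$ and $t$:
\[
\sigma\int_s^tL\le C\int_s^tS+C\sigma\big(m(s)+m(t)\big).
\]
For small $\varepsilon,\sigma_0$ and large $R$, these two inequalities give
\begin{equation}\label{eq:ratchet}
m(t)\ge\frac{m(s)}2+c\int_s^t(S+\sigma L),\qquad t_0\le s\le t<t_1.
\end{equation}
In particular $m(t)\ge m_*/2$. Also $L\le10m(t)$ on $[t_0,t]$, and $\sigma\int_{t_0}^tL\le Cm(t)$. So \eqref{eq:V} and \eqref{eq:start} yield $V\le(4\varepsilon^4+C\sigma)m^2\le\varepsilon^2m^2/2$. This improves the first two bounds in \eqref{eq:boot}.

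Set $\tau=\varepsilon\sigma/20$. Call an interval $[s,t]$ \emph{quiet} if
\[
\int_s^r(\hx+1)\le\frac{1+r-s}{a\tau^2}\qquad\text{for all }r\in[s,t].
\]
On a quiet interval, \eqref{eq:ratchet} and $L\ge m-\hx$ give $m(r)\ge m(s)/4+c\sigma\int_s^rm$ for large $R$. Hence
\begin{equation}\label{eq:quiet}
m(r)\ge cRe^{c\sigma(r-s)}\qquad\text{on every quiet interval }[s,t].
\end{equation}

\emph{Step 4: leaders do not accumulate in the well.} Call a leader \emph{old} if its clock has not rung since $t_0$, and \emph{new} otherwise. By \eqref{eq:density}, the old leaders have density at most $Ke^{-(1-a)(t-t_0)}/R$. New leaders lie in $[-1,\infty)$, because $G\subset W\cup[q,\infty)$ and $\hx>-1$. Put
\[
\varphi(x)=\min\{1,2/(x+1)\},\qquad Q=\E[\varphi(X);\text{ new leader}],
\]
with $\varphi(-1)=1$. Then $p_1\le Q+K/R$. Along a leader's path, $\varphi$ is constant in $W$ and grows at rate at most $a\varphi$ outside $W$. On $(1,q)$ this growth is outweighed by demotion at rate one. On $[q,\infty)$ we have $\varphi\le C/m$. Adding the creation of new leaders, we find
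\begin{equation}\label{eq:Q}
Q'\le p_0+\frac Cm+\frac KRe^{-(t-t_0)/2}.
\end{equation}

On $[t_0,t_0+\tau]$ we have $Q\le\tau$. Call $s\ge t_0+\tau$ a \emph{clearing time} if $a\int_{s-\tau}^s(\hx+1)\ge1/\tau$. At such a time, a new leader whose clock has not rung in $(s-\tau,s]$ satisfies $X_s+1\ge e^{-a\tau}/\tau\ge1/(2\tau)$. The other new leaders have mass at most $\tau$. Thus $Q(s)\le5\tau$.

Given $t>t_0+\tau$, let $s$ be the last clearing time up to $t$, or $s=t_0+\tau$ if there is none. For $r\in(s,t]$, cover $[s,r]$ by windows of length $\tau$ with right endpoints in $(s,r]$. None of these endpoints is a clearing time, so $[s,t]$ is quiet. By \eqref{eq:quiet} and integration by parts, $\int_s^t(\hx+2)/\sqrt m\le K/\sqrt R$. Now \eqref{eq:occ2} and \eqref{eq:Q} give
\[
p_1(t)\le5\tau+K/\sqrt R\le\varepsilon\sigma/2.
\]
This improves the third bound in \eqref{eq:boot}.

\emph{Step 5: the swarm travels exponentially far.} We have $p<\rho_1$ on $[0,t_1)$. By Lemma~\ref{lem:anchor}(ii) there is $c'>0$, independent of $\alpha$, such that $|\hx|\le1$ for $t<\min\{t_1,c'\alpha\}$. If $t_1>c'\alpha$, then $[t_0,c'\alpha]$ is quiet. For large $\alpha$, \eqref{eq:quiet} and \eqref{eq:ratchet} then give
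\begin{equation}\label{eq:far}
m(t)\ge e^{c_3\alpha}\qquad\text{for }c'\alpha\le t<t_1.
\end{equation}
At these times $Z\ge(1-2\alpha/m)\PP(X>m/2)\ge1/4$, and so $\hx\le1+\E|X|/Z\le5m$. All four bounds in \eqref{eq:boot} are now improved, hence $t_1=\infty$. The last assertion of the proposition follows from Lemma~\ref{lem:anchor}(ii).

\emph{Step 6: the swarm reaches consensus.} Now $\alpha$ is fixed, and $c_\alpha,C_\alpha$ may depend on everything except time. Since $w$ is bounded above and below, $L\le C_\alpha\sqrt V$.

Suppose that $m$ is unbounded. Then $m\to\infty$ by \eqref{eq:ratchet}, and eventually $\hx\ge c_\alpha m$ by \eqref{eq:xlow}. So \eqref{eq:occ3} gives $\int_t^{t+1}p_1\to0$. It\^o's formula for the convex function $\psi=\sqrt{1+x^2}$ gives $(\E\psi)'\ge c_\alpha m^2p_0-Cm$, while $0\le\E\psi\le Cm$. Hence $\int_t^{t+1}p_0\to0$ as well.

We have $ZL=|\E[Y(w-1)]|$, with $Z\ge1/4$. The well contributes at most $C_\alpha\sqrt{pV}$ to this expectation. The rest of $\{X\le m/2\}$ contributes at most $\min\{S,2V/m\}$. The set $\{X>m/2\}$ contributes at most $2\alpha\sqrt V/m$. Therefore
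\[
L^2\le\big(CS/m+\zeta(t)\big)V,\qquad\text{where }\int_t^{t+1}\zeta\to0.
\]
By \eqref{eq:ratchet}, the function $A(t)=m_*+\int_{t_0}^tS$ satisfies $A\le Cm$. Hence
\[
\int_{t_0}^t\frac Sm\le C\int_{t_0}^t\frac{A'}A\le C\log\frac{Cm(t)}{m_*}.
\]
Inserting these bounds into \eqref{eq:V} gives $V\le C_\alpha e^{-at}m^{C\sigma^2}\le C_\alpha e^{-at}m$ for small $\sigma_0$. But $|m'|\le C(S+L)\le C_\alpha\sqrt V$, so $(\sqrt m)'$ is integrable. This is a contradiction.

Thus $m$ is bounded, and $S+L$ is integrable by \eqref{eq:ratchet}. Hence $m$ converges to some $\tilde x$, and $\tilde x\ge e^{c_3\alpha}$ by \eqref{eq:far}. Since $L$ is bounded, $L^2$ is integrable, and \eqref{eq:V} gives $V\to0$. Finally $L\le C_\alpha\sqrt V\to0$, and $\cE(\tilde x)>\cE_\infty$.
\end{proof}

\begin{remark}
The mean of the initial swarm in Proposition~\ref{prop:wrong} is exactly the global minimizer. The objective, the initial law and the other parameters do not depend on $\alpha$, yet the consensus point tends to infinity with $\alpha$. This does not contradict the results of \cite{AFT}, whose hypotheses exclude this regime.
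\end{remark}

\section{Conclusion}\label{sec:conclusion}
Convergence of mean-field GKBO does not extend all the way to the genetic limit. When the fittest agents lead, a guarantee for all data satisfying (A) requires a leader drift of order $\min\{\sigma_F,1\}$. This order is also sufficient when $\alpha\to\infty$ first, and the best constant valid for all noise levels is $\rho_0\nu_F/(1+\nu_F)$. For small noise and slow leaders, the method can find the global minimizer and then abandon it for good.

Several questions remain open. We have not determined the constant in $\nu_L^*\asymp\sigma_F$ for small noise, and our sufficient condition says nothing about $t\to\infty$ at fixed $\alpha$. The example uses a slope that extends to infinity, so it does not cover coercive objectives. Finite populations are not treated.

\end{document}
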